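# Parameter Estimation for Imperfectly Observed Gibbs Fields: Failure of the EM Gibbsian Algorithm and Convergence of its Block Version.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Younes proved that Chalmond's EM Gibbsian algorithm is locally consistent and locally convergent under Dobrushin's condition and two spectral hypotheses. We show that both hypotheses can fail for noisy Ising models. We then prove that they hold automatically, at any noise level, once single sites are replaced by blocks of a fixed, large enough size. Under a mixing condition weaker than Dobrushin's, positivity of the observed information is necessary and sufficient for this. The result covers the planar Ising model at every temperature.

## 1 Introduction.

We study the estimation of the parameter of a Gibbs field from a single noisy or partial observation. Chalmond's EM Gibbsian (EMG) algorithm [4] avoids the partition function by running EM with the pseudo likelihood in place of the likelihood. The ascent argument that justifies EM is then lost.

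The algorithm was analysed on large lattices by Younes [18, Propositions 1 and 2]. He assumed Dobrushin's uniqueness condition for the hidden field given any observation, and introduced two matrices $W_1,W_2$ and two hypotheses:

- (a) $W_1-W_2$ is invertible;
- (b) the spectral radius of $W_1^{-1}W_2$ is smaller than 1.

Under (a) there is a locally unique, consistent fixed point, and under (b) it is locally attracting. He could justify these hypotheses only for weak noise, although the values he estimated by simulation for Ising models all satisfied (b). We know of no later theorem that decides them. Our results are the following.

- *With blocks, (a) and (b) can be removed* (Proposition 3). Use the pseudo likelihood of cubes of side $L$. Then (a) and (b) hold for all large $L$ if and only if the observed Fisher information per site is positive. The side $L$ does not grow with the sample. The estimator is asymptotically normal, and its covariance approaches the inverse information as $L$ increases.
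- *Dobrushin's condition can be relaxed* (Propositions 1, 2 and 4). The block algorithm converges locally for the planar ferromagnetic Ising model at every temperature, the critical one included, under Bernoulli or Gaussian noise of any unknown level.
- *With single sites, (a) and (b) are false in general* (Propositions 5 and 6). For an Ising chain with unknown flip probability, the algorithm has a whole curve of fixed points. For the Gaussian example of [18], at low temperature and high noise, the consistent fixed point is unstable.

Section 2 gives the model, and section 3 the algorithms and earlier work. Section 4 contains the results and ends with the two counterexamples. As in [18], convergence is local and conditional expectations are supposed to be computed exactly.

## 2 Model.

Let $|s|$ be the supremum norm on $\mathbf Z^d$ and $\Lambda_n=\{|s|\le n\}$. The field is $Z=(X,Y)$. The hidden variables $X_s$ take values in a finite set, and the observed variables $Y_s$ in a standard Borel space. For a function $f$ of the configuration, $f_s$ denotes its translate by $s$.

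The parameter $\theta=(\beta,\alpha)$ lies in an open convex set $\Theta\subset\mathbf R^\nu$. For finite $B$, the conditional density of $z_B$ given the other sites is

$$\pi_\theta(z_B|z_{B^c})\propto\exp\Big\{\sum_{C\cap B\ne\emptyset}\big(h^0_C(z)+\beta\cdot h_C(z)\big)\Big\}\prod_{s\in B}q_\alpha(y_s|x_s).\tag{1}$$

The functions $h_C^0,h_C$ are bounded and space homogeneous, depend only on $z_C$, and vanish when the diameter of $C$ exceeds an integer $r\ge1$. The positive probability densities

$$q_\alpha(y|x)=q_0(y|x)\exp\{\alpha\cdot T(x,y)-c(\alpha,x)\}$$

form exponential families, with $\alpha$ interior to their natural domains. We assume that $b(y)=1+\max_x|T(x,y)|$ has all moments under each of them.

We also assume that $\alpha$ is absent, or that $h_C^0,h_C$ depend on $x$ alone. The first case is the joint model of [18], with the opposite sign convention. We call the second the *channel case*: $X$ is a Gibbs field, with specification denoted $\pi^h$, and is degraded independently at each site. In both cases the logarithm of (1) is smooth and concave in $\theta$.

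The data come from an ergodic Gibbs field with parameter $\theta_*$, whose expectation is written $E$. There may be other Gibbs fields with this parameter. Put

$$K(\theta)=\Big(\sum_{C\ni0}h_C/|C|,\ \nabla_\alpha\log q_\alpha(y_0|x_0)\Big).$$

An omitted parameter always means $\theta_*$.

A function $f$ is *local* if it depends on finitely many sites and is bounded by a polynomial $\bar f$ in the $b(y_s)$ at these sites. A local function $g$ is *centered* if $E[g|Z_{\Lambda^c}]=0$ for some finite $\Lambda$. This then holds for all larger sets. For $g$ centered and $f$ local, possibly vector valued, the sum

$$\langle g,f\rangle=\sum_t\operatorname{cov}(g,f_t)$$

has finitely many nonzero terms.

We write $\pi^y_{\theta,\Lambda}(\cdot|x')$ for the law of $X_\Lambda$ given $Y=y$ and $X=x'$ outside $\Lambda$. The observation window is $D=\Lambda_n$, with $n\to\infty$. For each $D$ an arbitrary boundary condition $z'$ is fixed, and $E^y_{\theta,D}$ denotes the resulting conditional expectation given $y_D$.

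## 3 Methods for inference on partial observations

### 3.1 Maximum likelihood and EM.

Comets and Gidas [5] proved consistency of the maximum likelihood estimator regardless of phase transitions. Computing it requires expectations under the unconditioned field, for instance through the stochastic gradient algorithm of [17]. The same is true of the maximization step of EM. Near a maximum of the likelihood, the derivative of the EM map is the fraction of missing information [7], whose eigenvalues lie in $[0,1]$. We shall see that EMG loses this property.

### 3.2 Pseudo likelihood on blocks.

Besag's method [3] uses conditional laws of single sites. Versions with larger sets have been studied for complete observations, together with their efficiency, in [15], [14] and [11].

Fix $L\ge1$ and $B=\{0,\dots,L-1\}^d$. Put

$$\ell(\theta)=L^{-d}\log\pi_\theta(z_B|z_{B^c}),\qquad S(\theta)=\nabla\ell(\theta),\qquad H=\sum_{\operatorname{dist}(t,B)\le r}K_t .$$

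The function $H$ differs from the logarithmic gradient of the right-hand side of (1) by a function of $z_{B^c}$. Hence $L^dS=H-E[H|Z_{B^c}]$. So $S$ is centered, and

$$W_1:=-E\nabla^2\ell=L^dE[SS^\top]=\langle S,K\rangle.\tag{2}$$

As in [18], we assume that $W_1$ is positive definite for $L=1$. It is then positive definite for every $L$, because conditioning on fewer sites increases the mean conditional variance.

### 3.3 EM Gibbsian algorithm.

Let $w=\lceil n/\log n\rceil$ and $D^\circ=\Lambda_{n-w}$. The algorithm with blocks of side $L$ iterates the map

$$\eta_D(\theta)=\arg\max_{\theta'}\ E^y_{\theta,D}\sum_{s\in D^\circ}\ell_s(\theta').$$

The maximization involves normalizing constants of blocks only. For $L=1$ this is the algorithm of [18], except that a frame of negligible relative volume is left out of the sum. By concavity, $\eta_D(\theta)$ is found by solving $\phi_D(\theta,\cdot)=0$, where

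$$\phi_D(\theta,\theta')=\frac1{|D^\circ|}\sum_{s\in D^\circ}E^y_{\theta,D}S_s(\theta').$$

A recent account of the single-site algorithm, with a variational interpretation, is [19, section 18.3.3].

## 4 Convergence and instability of the EM Gibbsian algorithm.

### 4.1 Local behavior.

We first redo the local analysis of [18], following its scheme, under a weaker hypothesis. Let $\mathcal V\subset\Theta$ be a closed ball centered at $\theta_*$. Let $\varepsilon_{k,j}(y)$ be the supremum, over $\theta\in\mathcal V$ and $x',x''$, of the total variation distance on $\Lambda_k$ between $\pi^y_{\theta,\Lambda_j}(\cdot|x')$ and $\pi^y_{\theta,\Lambda_j}(\cdot|x'')$. Set $\varepsilon_{k,j}=1$ for $j<k$.

**(M)** There are $\mathcal V$ and $a>d$ such that $E\varepsilon_{k,j}=O(j^{-a})$ for each $k$.

Dobrushin's condition, uniform in $y$ and $\theta$, gives exponential decay for every $y$. Here we ask only for polynomial decay in the mean. Fix $a'\in(d,a)$. Condition (M) has three consequences.

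i) The $\varepsilon_{k,j}$ decrease in $j$, hence tend to 0 almost surely. So there is a unique infinite volume conditional field $\pi^y_\theta$. It is continuous in $\theta\in\mathcal V$ and covariant under shifts. By uniqueness, $\pi^y_{\theta_*}$ is the conditional law of $X$ given $Y=y$.

ii) We have $\varepsilon_{k,j}\le\rho_kj^{-a'}$, with $\rho_k\in L^p$ for $1<p<a/a'$. Indeed,

$$E\sup_j(j^{a'}\varepsilon_{k,j})^p\le\sum_i2^{(i+1)a'p}E\varepsilon_{k,2^i}<\infty.$$

iii) For local $f,g$, there is a function $R(y)$, in $L^p$ for some $p>1$, such that for $s\in D^\circ$ and $\theta\in\mathcal V$,

$$|\operatorname{cov}^y_{\theta,D}(f_s,g_t)|\le R_s\,\bar g_t\,\big(1+\min(|t-s|,w)\big)^{-a'}.\tag{3}$$

To see this, condition on the exterior of the largest cube around $s$ that has radius at most $w-r$ and avoids the sites of $g_t$. Then apply ii), with $R$ a multiple of $\rho_k\bar f$. The same bound holds for $\pi^y_\theta$ with $w=\infty$.

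It follows that

$$\langle f,g\rangle_Y=\sum_tE\operatorname{cov}(f,g_t|Y)$$

converges absolutely. It is the limit of $|D|^{-1}E\operatorname{cov}(\sum_Df_s,\sum_Dg_s|Y)$. Hence it is a nonnegative form, and $\langle g,g\rangle_Y\le\langle g,g\rangle$ for centered $g$. Define

$$W_2=\langle S,K\rangle_Y,\qquad A=W_1-W_2,\qquad\Sigma=\langle S,S\rangle-\langle S,S\rangle_Y.$$

For $L=1$, $W_1$ and $W_2$ are the matrices of [18].

**Proposition 1** *Assume (M). Almost surely, $\phi_D$ and its first derivatives converge uniformly on $\mathcal V\times\mathcal V$ to a $C^1$ function $\phi$ and its derivatives. At $(\theta_*,\theta_*)$ we have $\phi=0$, $\partial_\theta\phi=W_2$ and $\partial_{\theta'}\phi=-W_1$.*

We treat the derivative

$$\partial_\theta\phi_D=\frac1{|D^\circ|}\sum_{s\in D^\circ}\sum_{t\in\Lambda_{n+r}}\operatorname{cov}^y_{\theta,D}\big(S_s(\theta'),K_t(\theta)\big).$$

By (3) and the ergodic theorem, the terms with $|t-s|>w$ contribute $O(n^dw^{-a'})=o(1)$. Those with $j<|t-s|\le w$ contribute asymptotically at most $\sum_{|t|>j}|t|^{-a'}E[R\bar K_t]$, which is small for large $j$. Both bounds are uniform in the parameters.

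In the terms with $|t-s|\le j$, ii) allows us to replace the finite volume law by $\pi^y_\theta$, with an average error $O(w^{-a'})$. The ergodic theorem for integrable variables with values in $C(\mathcal V\times\mathcal V)$ then gives uniform convergence. This last argument alone handles $\phi_D$ and $\partial_{\theta'}\phi_D$. The values at $(\theta_*,\theta_*)$ follow from i) and (2). $\diamond$

**Proposition 2** *Assume (M). In each case below there is a nonrandom neighborhood $\mathcal U$ of $\theta_*$ for which the assertions hold almost surely for all large $D$.*

*a) If $A$ is invertible, $\eta_D$ has a unique fixed point $\hat\theta_D$ in $\mathcal U$, and $\hat\theta_D\to\theta_*$. Moreover $|D|^{1/2}(\hat\theta_D-\theta_*)$ converges in law to $N(0,\Gamma)$, where $\Gamma=A^{-1}\Sigma A^{-\top}$.*

*b) If $W_1^{-1}W_2$ has spectral radius smaller than 1, the algorithm converges to $\hat\theta_D$ from every point of $\mathcal U$, at a geometric rate independent of $D$.*

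*c) If this spectral radius is larger than 1, the algorithm leaves $\mathcal U$ from Lebesgue almost every starting point in $\mathcal U$.*

By Proposition 1, for $\theta$ near $\theta_*$ and large $D$, the map $\theta'\mapsto\theta'+W_1^{-1}\phi_D(\theta,\theta')$ is a contraction of a fixed small ball. Its fixed point is the unique maximizer $\eta_D(\theta)$, by concavity. Thus $\eta_D$ converges in $C^1$, near $\theta_*$, to a map that fixes $\theta_*$ and has derivative $M=W_1^{-1}W_2$ there.

The same argument applied to $\theta\mapsto\theta+A^{-1}\phi_D(\theta,\theta)$ gives existence, uniqueness and consistency in a). For b), choose a norm in which $M$ is a contraction.

To prove c), split $\mathbf R^\nu=E_1\oplus E_2$, where $E_1$ corresponds to the eigenvalues of $M$ of modulus larger than 1. In suitable norms, $M$ multiplies lengths by at least $\lambda_1$ on $E_1$ and by at most $\lambda_2$ on $E_2$, with $\lambda_1>\lambda_2>1$. Take $\mathcal U$ convex and so small that $\eta_D'$ is close to $M$ on it. Suppose the difference of two points of $\mathcal U$ has its $E_1$ component at least as long as its $E_2$ component. Then the same holds for their images, and the $E_1$ component grows by a fixed factor larger than 1. The two orbits cannot both stay in $\mathcal U$. So the set of points whose orbit stays in $\mathcal U$ meets each translate of $E_1$ at most once, and has measure zero.

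It remains to prove asymptotic normality. By Taylor's formula, it suffices to show that $|D|^{1/2}\phi_D(\theta_*,\theta_*)$ tends in law to $N(0,\Sigma)$. Replacing $E^y_{\theta_*,D}S_s$ by $E[S_s|Y]$ costs $O(n^{d/2}w^{-a'})=o(1)$ in $L^1$.

For large $j$, the function $g^j=E[S|Y,X_{\Lambda_j^c}]$ is local and centered, and $E[g^j|Y]=E[S|Y]$. Therefore

$$|D^\circ|^{-1}E\Big|\sum_{s\in D^\circ}\big(g^j_s-E[S_s|Y]\big)\Big|^2\longrightarrow\operatorname{tr}\langle g^j,g^j\rangle_Y .$$

In $\langle g^j,g^j\rangle_Y$, the terms with $|t|\le3j$ add up to $O(j^{d-a'})$, by ii). For $|t|>3j$, conditioning twice gives $\operatorname{cov}(g^j,g^j_t|Y)=\operatorname{cov}(S,S_t|Y)$. So $\langle g^j,g^j\rangle_Y\to0$ as $j\to\infty$.

We now use a special case of Dedecker's theorem [6]; see [13] for the earlier single-site case. If $(\xi_s)$ is stationary, ergodic and square integrable, and $E[\xi_0|\xi_t,|t|\ge k]=0$ for some $k$, then its normalized sums over cubes are asymptotically normal with variance $\sum_tE\xi_0\xi_t$. This applies to every linear combination of the components of $g^j$. By the decomposition of variance, the limit covariance is $\langle g^j,g^j\rangle=\Sigma+\langle g^j,g^j\rangle_Y$. Letting $j\to\infty$ ends the proof. $\diamond$

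### 4.2 Removing the spectral hypotheses.

The variable $U=E[L^dS|Y,X_{B^c}]$ is the score for the observation of $Y_B$ when the boundary condition is known. So $J_L=L^{-d}E[UU^\top]$ is the observed Fisher information per site in a cube of side $L$. Here is our main result.

**Proposition 3** *Assume (M).*

*a) The following are equivalent:*

1. *the smallest eigenvalue of $J_L$ has a positive lower limit as $L\to\infty$;*
2. *the spectral radius of $W_1^{-1}W_2$ has an upper limit smaller than 1 as $L\to\infty$;*
3. *$W_1-W_2$ is invertible for at least one $L$;*
4. *$\langle g,K\rangle-\langle g,K\rangle_Y$ has rank $\nu$ for some centered vector valued function $g$.*

*b) Under these conditions there is $L_0$ such that, for every fixed $L\ge L_0$, the conclusions of Proposition 2 a) and b) hold. Moreover $\Gamma\le(1+o(1))J_L^{-1}$ as $L\to\infty$.*

We first show that, once $Y$ is known, the hidden boundary carries little information. Let $f$ be local, and let $F$ be the sum of the $f_s$ over a cube whose faces lie at bounded distance from those of $B$. We claim that

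$$E\big|E[F|Y,X_{B^c}]-E[F|Y]\big|^2=o(L^d).$$

Separate the sites at distance at most $L/\log L$ from $B^c$. There are $o(L^d)$ of them, so by (3) their sum has mean conditional variance $o(L^d)$ given $Y$. By ii), each other site contributes $O((L/\log L)^{-a'/2})$ to the $L^2$ norm. These contributions add up to $o(L^{d/2})$ because $a'>d$. The claim follows. For two such sums $F$ and $G$, built from $f$ and $g$, we deduce

$$L^{-d}E\operatorname{cov}(F,G|Y,X_{B^c})\longrightarrow\langle f,g\rangle_Y.\tag{4}$$

Put $V=\langle K,K\rangle_Y$, a finite matrix independent of $L$. Taking $F=G=H$ in (4) gives

$$J_L=W_1-V+o(1).\tag{5}$$

Next we bound the variance of the pseudo score. Two translates of $S$ by distinct vectors congruent modulo $L+r$ are uncorrelated, since each depends only on sites outside the block of the other. Split $\sum_DS_s$ into the $(L+r)^d$ congruence classes, and use the Cauchy–Schwarz inequality and (2). This gives

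$$\langle S,S\rangle_Y\le\langle S,S\rangle\le\kappa W_1,\qquad\kappa=(1+r/L)^d.\tag{6}$$

No mixing of the unconditioned field is used here, and $W_1$ may be unbounded in $L$.

*1 implies 2.* By (5), $W_1\ge V+cI$ for some $c>0$ and all large $L$. Hence $V\le\rho W_1$, with $\rho=\|V\|/(\|V\|+c)<1$. The Cauchy–Schwarz inequality for $\langle\cdot,\cdot\rangle_Y$ and (6) give, for all vectors $\tau,\tau'$,

$$(\tau^\top W_2\tau')^2\le\kappa\rho\,(\tau^\top W_1\tau)(\tau'^\top W_1\tau').$$

So $\|W_1^{-1/2}W_2W_1^{-1/2}\|\le\sqrt{\kappa\rho}$. This bounds the spectral radius, and $\kappa\to1$.

Clearly 2 implies 3. To see that 3 implies 4, take $g=S$.

*4 implies 1.* Choose a cube $\Lambda$ such that $g$ depends only on $z_\Lambda$ and $E[g|Z_{\Lambda^c}]=0$. Let $G$ be the sum of the $g_s$ with $s+\Lambda\subset B$. For each such $s$,

$$E[g_s(L^dS)^\top]=E[g_sH^\top]=\langle g,K\rangle.$$

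Subtracting the conditional covariance and using (4), we get

$$L^{-d}E[GU^\top]\longrightarrow\langle g,K\rangle-\langle g,K\rangle_Y.$$

The limit is injective, and $E|G|^2=O(L^d)$ because $g$ is centered. The Cauchy–Schwarz inequality then gives $\tau^\top J_L\tau\ge c|\tau|^2$ for large $L$. This proves a).

In b), only the bound on $\Gamma$ is left. Put $J=(2-\kappa)W_1-V$. Since $W_1\le(W_1-V)/(1-\rho)$, (5) gives $J\ge(1-o(1))J_L$. From (6) and $\langle S-K,S-K\rangle_Y\ge0$, we obtain

$$\Sigma\le\kappa W_1-W_2-W_2^\top+V=A+A^\top-J\le AJ^{-1}A^\top.$$

The last inequality is $(A-J)J^{-1}(A-J)^\top\ge0$. Thus $\Gamma\le J^{-1}$. $\diamond$

### 4.3 Binary hidden fields.

Consider the channel case with $x_s=\pm1$. Assume that the hidden field is *attractive* for all $\beta$ near $\beta_*$: the conditional probability of $x_0=1$ increases with the other spins. The same is then true given $y$. Finite volume laws increase stochastically with the boundary condition and with the likelihood ratios $q(y_s|1)/q(y_s|-1)$.

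The main example is the Ising model, with weights $\exp(\beta\sum_{\langle st\rangle}x_sx_t)$ and $\beta>0$. For it we write $v_s$ for the sum of the neighbors of $s$, and $m_s=\tanh\beta v_s$. Bernoulli noise is $q_\alpha(y|x)=e^{\alpha xy}/(2\cosh\alpha)$ with $y=\pm1$, and we write $\gamma=\tanh\alpha$.

We assume $q_{\alpha_*}(\cdot|1)\ne q_{\alpha_*}(\cdot|-1)$. There is then a bounded function $\tilde y_s$ of $y_s$ with $E[\tilde Y_s|X]=X_s$: take an affine function of the indicator of a set on which the two laws differ. Inverting the noise in this way is a classical device, see [12]. Finally, put

$$\delta_n=\pi^h_{\Lambda_n}(x_0=1|+)-\pi^h_{\Lambda_n}(x_0=1|-).$$

**Proposition 4** *Suppose that $d\le2$, or that $\delta_n=o(n^{1-d})$. Then (M), the equivalent conditions of Proposition 3 and its conclusion b) hold in each of the following cases:*

*a) the noise is known;*

*b) the noise is Gaussian, with unknown means and with one or two unknown variances;*

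*c) $X$ is an Ising field and the noise is Bernoulli, with $\beta$ and $\alpha$ unknown.*

In the plane there is thus no restriction on the temperature or on the noise level. In higher dimension, the condition on $\delta_n$ holds for the Ising model at all temperatures above the critical one, where $\delta_n$ decays exponentially by sharpness of the transition [1].

The verification of (M) is an auxiliary step and follows a known pattern. Finite size criteria for attractive systems go back to [16]. For the planar random field Ising model, [8] and [2] obtain fast decay by first beating the rate $1/n$. Inequality (9) below is close to the supermartingale property used in [9].

*Step 1: a recursion.* Let $\iota_n(s)$ be the difference between the conditional probabilities of $x_s=1$, given $y$, in $s+\Lambda_n$ with plus and with minus boundary condition. It decreases in $n$, and depends only on $y$ in $s+\Lambda_n$. For a subset $\mathcal V$ of a fixed small ball around $\theta_*$, put

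$$\Psi_n(\mathcal V)=\frac1n\max_{x'}E^{x'}\sum_{s\in\Lambda_n}\sup_{\theta\in\mathcal V}\iota_n(s).$$

Here $E^{x'}$ refers to the true model on $\Lambda_{2n}$ with boundary condition $x'$. We claim that, for $n\ge r$ and integers $k\ge0$,

$$\Psi_{9n}\le C_0\Psi_n\Big(\frac{\Psi_n}{k+1}+\mathbf 1_{k\ge1}\frac{e^{ck}}n\Big),\tag{7}$$

with constants independent of $\mathcal V$.

Fix $\theta$ and $y$, and let $\mu^\pm$ be the conditional laws on $\Lambda_{8n}$ with boundary conditions $\pm$. Call $\Lambda_{6n}$ layer 0, and $\Lambda_{6n+ir}\setminus\Lambda_{6n+(i-1)r}$ layer $i$, for $1\le i\le\lfloor n/r\rfloor$. Couple $\mu^+$ and $\mu^-$ monotonically from the outside inwards, one layer at a time. At each step use a monotone coupling that also maximizes the probability of agreement. It exists because two ordered laws remain ordered when their common part is removed.

Let $N_i$ be the number of disagreements in layer $i$. Given this layer, the two laws inside it have a density ratio between $e^{-cN_i}$ and $e^{cN_i}$, where $c$ depends only on the hidden potential. So $N_{i-1}=0$ with conditional probability at least $e^{-cN_i}$, and agreement persists once it occurs. The events $\{N_i\ge1,N_{i-1}=0\}$ are disjoint, hence

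$$\sum_{i\ge1}P(1\le N_i\le k)\le\mathbf 1_{k\ge1}e^{ck}.$$

For each $i$ we also have $P(N_0\ge1)\le P(1\le N_i\le k)+EN_i/(k+1)$. We average this over $i$. For $s\in\Lambda_n$, conditioning outside $s+\Lambda_n$ then gives

$$\iota_{9n}(s)\le\iota_n(s)P(N_0\ge1)\le\frac Cn\,\iota_n(s)\Big(\frac1{k+1}\sum_{6n<|t|\le7n}\iota_n(t)+\mathbf 1_{k\ge1}e^{ck}\Big).$$

Cover the annulus by boundedly many translates of $\Lambda_n$ centered in it. The corresponding translates of $\Lambda_{2n}$ are at distance more than $r$ from $\Lambda_{2n}$. The observations in one of them and in $\Lambda_{2n}$ are therefore independent, given $X$ outside both. Take suprema in $\theta$, sum over $s$, and take expectations. Covering $\Lambda_{9n}$ by $9^d$ translates of $\Lambda_n$ gives (7).

*Step 2: it suffices that $\Psi_n(\{\theta_*\})<1/C_0$ for one $n\ge r$.* By dominated convergence, the same inequality then holds for a small ball $\mathcal V$. Taking $k=0$ in (7) gives $C_0\Psi_{9^in}\le(C_0\Psi_n)^{2^i}$. So $E\sup_{\mathcal V}\iota_j(0)$ decays faster than any power of $j$. Monotone coupling gives $\varepsilon_{k,j}\le2\sum_{s\in\Lambda_k}\sup_{\mathcal V}\iota_{j-k}(s)$, and (M) follows.

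*Step 3: the bound at $\theta_*$.* Generate the data on $\Lambda_{2l}$ with any boundary condition. Let $\mu$ be the true conditional law of $X$ given $Y$, and $\mu^+$ the one computed with plus boundary condition. For $l\le j\le2l$, put

$$F_j=\tfrac12\sum_{s\in\Lambda_j}(x_s-\tilde y_s),\qquad f(j)=E\mu^+(F_j)=E\sum_{s\in\Lambda_j}(\mu^+-\mu)(x_s=1).$$

Hoeffding's inequality, applied given $X$, yields $E\mu(e^{\lambda F_j})\le e^{C\lambda^2l^d}$.

For $j\le2l-r$, couple $\mu^+$ and $\mu$ monotonically on $\Lambda_{j+r}\setminus\Lambda_j$. By convexity and the density bound of Step 1, the mean relative entropy of $\mu^+$ with respect to $\mu$ on $\Lambda_j$ is at most $c(f(j+r)-f(j))$. The entropy inequality and Jensen's inequality give

$$\lambda f(j)\le c\big(f(j+r)-f(j)\big)+C\lambda^2l^d.$$

Optimizing in $\lambda$, we get $f(j)^2\le Cl^d(f(j+r)-f(j))$. Since $f\le|\Lambda_{2l}|$, this implies $1/f(j)-1/f(j+r)\ge c'l^{-d}$, unless $f(l)=0$. Summing over $j=l,l+r,\dots$ gives $f(l)\le Cl^{d-1}$.

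The minus boundary condition is treated in the same way. Cover $\Lambda_n$ by boundedly many translates of $\Lambda_l$, with $l=\lfloor n/3\rfloor$. By monotonicity in the volume,

$$\Psi_n(\{\theta_*\})\le Cn^{d-2}.\tag{8}$$

If $d\le2$, insert (8) in (7), and let first $n$ and then $k$ tend to infinity. This gives $\Psi_{9n}(\{\theta_*\})\to0$.

In any dimension, for an increasing function $f$ of $x_{\Lambda_n}$ and any true boundary condition,

$$E\,\pi^Y_{\theta_*,\Lambda_n}(f|+)\le\pi^h_{\Lambda_n}(f|+).\tag{9}$$

Indeed, the likelihood ratios increase stochastically with $X$. The left-hand side is therefore largest when the true boundary condition is plus, and then there is equality. Together with the symmetric inequality, this gives $\Psi_n(\{\theta_*\})\le Cn^{d-1}\delta_n$. So (M) holds under either assumption.

*Step 4: condition 4 of Proposition 3.* If $g$ depends only on $y$, then $\langle g,K\rangle_Y=0$. It thus suffices to find, for each $\tau=(\tau_\beta,\tau_\alpha)\ne0$, a centered $g(y)$ with $\langle g,K\rangle\tau\ne0$. Write a centered function $f(x)$ as a multilinear polynomial, and let $\tilde f(y)$ be obtained by replacing each $x_s$ by $\tilde y_s$. Then $\tilde f$ is centered and $\langle\tilde f,K^\beta\rangle=\langle f,K^\beta\rangle$, where superscripts denote components.

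If $\tau_\alpha=0$, take $f=\tau_\beta\cdot S^\beta$ with $L=1$. Then $\langle\tilde f,K\rangle\tau=\tau^\top W_1\tau>0$. This settles a).

In case b) with $\tau_\alpha\ne0$, consider $\dot q=\sum_xP(X_0=x)\,\tau_\alpha\cdot\nabla q(\cdot|x)$. It is a combination of the two Gaussian densities with polynomial coefficients, not both constant. The ratio of these densities is not a rational function, so $\dot q$ is not in their linear span. Hence some bounded $g(y_0)$ is orthogonal to both densities but not to $\dot q$. This $g$ is centered, and $\langle g,K\rangle\tau=\int g\dot q\ne0$.

In case c), $\tilde y_s=y_s/\gamma$ and $K^\alpha=x_0y_0-\gamma$, so that $E[\tilde Y_0K^\alpha|X]=X_0(1-\gamma^2)/\gamma$. Let $X^s$ be $X$ with the spin at $s$ reversed. Then

$$\langle\tilde f,K^\alpha\rangle=\frac{1-\gamma^2}{2\gamma}\sum_sE\big[f(X)-f(X^s)\big]=-\frac{1-\gamma^2}{2\gamma}\langle f,e^{-2\beta x_0v_0}\rangle.$$

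Thus $\langle\tilde f,K\rangle\tau=\langle f,\psi\rangle$, where

$$\psi=\tfrac12\tau_\beta x_0v_0-\tfrac{1-\gamma^2}{2\gamma}\tau_\alpha e^{-2\beta x_0v_0}.$$

Let $P$ be the coefficient of $x_0$ in the formal multilinear sum $\sum_t\psi_t$. It is a local function not involving $x_0$. The function $f=P\,(x_0-m_0)$ is centered, and $\langle f,\psi\rangle=E[P^2(1-m_0^2)]$. The coefficient of $x_{2e_1}$ in $P$ is a nonzero multiple of $\tau_\alpha\sinh^2 2\beta$. So $P\ne0$ when $\tau_\alpha\ne0$. $\diamond$

### 4.4 Two examples where single sites fail.

From now on $L=1$. Both examples fall under Proposition 4, so their failure is due neither to a lack of mixing nor to a lack of information.

The first concerns Bernoulli noise.

**Proposition 5** *Let $X$ be the Ising chain ($d=1$) with Bernoulli noise, where $\beta_*>0$ and $\alpha_*\ne0$ are both estimated. Then $W_1-W_2$ is singular. There is a fixed interval around $\beta_*$ such that, almost surely for large $D$, each of its points is the first coordinate of a fixed point of the algorithm.*

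We have $S^\beta=v_0(x_0-m_0)$ and $S^\alpha=x_0y_0-\gamma$. For any parameter, the mean of $x_0$ given $y$ and the other spins is $(m_0+\gamma y_0)/(1+\gamma m_0y_0)$. The corresponding conditional means of $S^\beta$ and $S^\alpha$ are

$$\frac{\gamma\,v_0(1-m_0^2)\,y_0}{1+\gamma m_0y_0}\qquad\text{and}\qquad\frac{(1-\gamma^2)\,m_0\,y_0}{1+\gamma m_0y_0}.$$

Since $v_0\in\{0,\pm2\}$, we have $v_0(1-m_0^2)=4m_0/\sinh4\beta$. Therefore, for every sample,

$$(1-\gamma^2)\,\phi_D^\beta(\theta,\theta)=\frac{4\gamma}{\sinh4\beta}\,\phi_D^\alpha(\theta,\theta).$$

The two fixed point equations coincide. Passing to the limit and differentiating at $\theta_*$ shows that $A$ is singular.

On the other hand, $A_{\alpha\alpha}>0$. Indeed, $S^\alpha=K^\alpha$ is centered, and the form $\langle\cdot,\cdot\rangle-\langle\cdot,\cdot\rangle_Y$ is nonnegative on centered functions. If $A_{\alpha\alpha}$ vanished, $K^\alpha$ would be orthogonal to all of them, against condition 4 of Proposition 3. By Proposition 1 and the implicit function theorem, $\phi^\alpha_D(\theta,\theta)=0$ can then be solved in $\alpha$ for every $\beta$ in a fixed interval. $\diamond$

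Dobrushin's condition holds here for all $y$ when $2\tanh\beta_*<1$. So (a) and (b) fail within the framework of [18], however weak the noise, once its level has to be estimated.

The second example is the Gaussian model simulated in [18].

**Proposition 6** *Let $X$ be the plus phase of the planar Ising model. Given $X_s=1$ (resp. $-1$), let $Y_s$ be Gaussian with mean $\mu$ (resp. $\mu'$), both true variances being $\sigma^2$. The algorithm estimates $\beta,\mu,\mu'$, and either one common variance or two variances. For every large enough $\beta_*$ there is $\Delta_0>0$ such that*

$$0<\Delta:=\frac{|\mu-\mu'|}{2\sigma}<\Delta_0\quad\Longrightarrow\quad\det(W_1-W_2)<0.$$

*Then $W_1^{-1}W_2$ has a real eigenvalue larger than 1. The consistent fixed point exists, but Proposition 2 c) applies.*

The assertion on the eigenvalue follows from $\det(I-W_1^{-1}W_2)<0$. We find the sign of the determinant by expanding first in $\Delta$, then in $u=e^{-4\beta}$.

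We use the following standard consequences of the low temperature cluster expansion [10, chapter 5].

- For local $f(x)$, $\pi^h_{\Lambda_j}(f|+)-Ef=O(e^{-cj})$.
- Joint cumulants of translates of local functions decay exponentially in the diameter. They are convergent power series in $u$, which may be differentiated term by term.
- The covariance of a function of $x_\Lambda$ with $x_k$ involves only clusters of contours that surround both $k$ and a site of $\Lambda$. The clusters of total length at least $2j$ contribute $O((Cu)^j)$.

*Step 1: reduction.* Put $m=EX_0$, $\bar x_s=x_s-m$ and $G(k)=\operatorname{cov}(X_0,X_k)$. After an affine change of $y$, we may assume $Y_s=\Delta\bar X_s+\xi_s$, with independent standard Gaussian variables $\xi_s$.

The noise components of $S$ and $K$ coincide. A change of basis, which multiplies $\det A$ by a nonzero square, turns them into

$$\zeta^1=\xi_0,\qquad\zeta^2=\xi_0^2-1,\qquad\zeta^3=\bar x_0\xi_0,\qquad\zeta^4=\bar x_0(\xi_0^2-1).$$

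The last is present only when two variances are estimated. The remaining components are $S^\beta=v_0(x_0-m_0)$ and $K^\beta=x_0v_0/2$.

Write $\hat f=E[f|Y]$. By the decomposition of covariance, $A$ is the limit of $|D|^{-1}\operatorname{cov}(\sum_D\hat S_s,\sum_D\hat K_s)$. We therefore work with the seminorm

$$\|F\|_*=\limsup_D|D|^{-1/2}\Big\|\sum_{s\in D}(F_s-EF)\Big\|_2 .$$

It vanishes on constants and on differences $F-F_t$. By the first fact above and monotone coupling, the mixing coefficient between $Z_{\Lambda_j}$ and the exterior of $\Lambda_{j+i}$ is $O(j^2e^{-ci})$. If $F$ depends only on $Z_{\Lambda_j}$, Davydov's covariance inequality thus gives

$$\|F\|_*\le Cj\|F\|_4.\tag{10}$$

This bound is uniform in $\Delta$, and holds for each $D$ before taking the limit.

*Step 2: expansion in $\Delta$.* Let $f(x)$ be local and increasing. We have $\pi^Y_{\theta_*,\Lambda_j}(f|+)\ge E[f|Y,X_{\Lambda_j^c}]$, and by (9) the difference has mean $O(e^{-cj})$. Condition on $Y$, and then on $Y_{\Lambda_j}$. This shows that $\hat f-E[f|Y_{\Lambda_j}]$ is exponentially small in $L^1$, hence in every $L^p$, uniformly in $\Delta$. By linearity the same holds for every local $f(x)$.

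Take $j=\lceil\log^2\Delta\rceil$. By telescoping and (10), replacing $\hat f$ by $E[f|Y_{\Lambda_j}]$ costs less than any power of $\Delta$ in $\|\cdot\|_*$. This remains true after multiplication by a polynomial in $y_0$.

Now $E[f|Y_{\Lambda_j}]$ is the mean of $f$ under the hidden law tilted by $\exp\sum_{s\in\Lambda_j}(\Delta y_s+\Delta^2m)x_s$. Taylor's formula gives, in every $L^p$,

$$E[f|Y_{\Lambda_j}]=\text{const}+\Delta\sum_s\operatorname{cov}(f,x_s)y_s+\frac{\Delta^2}2\sum_{s,t}\operatorname{cum}(f,x_s,x_t)y_sy_t+O(\Delta^3j^6).$$

The constant is $Ef+O(\Delta^2)$. The remainder depends only on $Y_{\Lambda_j}$, so (10) applies to it. The sums may then be extended to $\mathbf Z^2$, by exponential decay. Put

$$\chi_f=\sum_s\operatorname{cov}(f,x_s),\qquad c_f(k)=\sum_s\operatorname{cum}(f_s,x_0,x_k),\qquad Q(c)=\sum_kc(k)y_0y_k.$$

Substituting $\xi_0=y_0-\Delta\bar x_0$ in the $\zeta^i$, we obtain, with errors measured in $\|\cdot\|_*$,

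$$\hat\zeta^1=y_0+O(\Delta^2),\qquad\hat\zeta^2=y_0^2+o(1),\qquad\hat\zeta^3=\Delta Q(G)+o(\Delta),$$

$$\hat\zeta^4=\Delta\Big(G(0)(y_0^3-3y_0)+\sum_{k\ne0}G(k)(y_0^2-1)y_k\Big)+o(\Delta),$$

$$\hat f-\Delta\chi_f\hat\zeta^1=\tfrac12\Delta^2Q(c_f)+o(\Delta^2).$$

In $A$, subtract the indicated multiple of the $\zeta^1$ row from the $S^\beta$ row, and do the same for the $K^\beta$ column. Divide rows and columns by the displayed powers of $\Delta$. The sign of the determinant is unchanged. By (10), the $y_s$ in the resulting polynomials may be replaced by the $\xi_s$ as $\Delta\to0$.

The polynomials $\xi_0$, $\xi_0^2-1$ and the cubic one are nonzero for the seminorm. They are orthogonal to the translates of each other and of all $\xi_0\xi_k$ with $k\ne0$. So the rescaled determinant converges to a positive multiple of

$$\mathcal D=(G,G)(c_S,c_K)-(c_S,G)(G,c_K).$$

Here $c_S,c_K$ correspond to $f=S^\beta,K^\beta$, and $(\cdot,\cdot)$ is the scalar product of $\ell^2(\mathbf Z^2\setminus\{0\})$.

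*Step 3: expansion in $u$.* We have $c_K=\partial_\beta G=-4u\,\partial_uG$. For $k\ne0$, only $s=0$ and $s=k$ contribute to $c_S(k)$, because $S^\beta_s$ has mean zero given the spins other than $x_s$. Hence

$$c_S(k)=2\operatorname{cov}\big(\omega(v_0),x_k\big),\qquad\omega(v)=\frac v{\cosh^2\beta v}=8u\,(\mathbf 1_{v=2}-\mathbf 1_{v=-2})+O(u^2).$$

A single minus spin has weight $u^2$, and a domino has weight $u^3$. A connected set of three sites and a $2\times2$ square have weight $u^4$. We count the smallest such sets, recalling that $x_k=1-2\cdot\mathbf 1_{x_k=-1}$.

- For $G(k)$, the set must contain $0$ and $k$. There is one domino for $k=(1,0)$. There are two bent triples and one square for $k=(1,1)$, and one straight triple for $k=(2,0)$.
- For $c_S(k)$, the set must contain $k$ and a neighbor of $0$. There is one singleton for $k=(1,0)$. There are two dominoes for $k=(1,1)$, and one for $k=(2,0)$.

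This gives the following values, each up to a factor $1+O(u)$. Each row stands for four sites related by symmetry.

| $k$ | $G(k)$ | $c_S(k)$ | $c_K(k)$ |
|---|---|---|---|
| $(1,0)$ | $4u^3$ | $-32u^3$ | $-48u^3$ |
| $(1,1)$ | $12u^4$ | $-64u^4$ | $-192u^4$ |
| $(2,0)$ | $4u^4$ | $-32u^4$ | $-64u^4$ |

A cluster surrounding two sites at $\ell^1$ distance $i$ has total length at least $2i+4$. So, on the remaining sites, the three sequences are $O(u^5)$ in $\ell^2$. By the Binet–Cauchy identity,

$$\mathcal D=\sum_{\{k,l\}}\big(G(k)c_S(l)-G(l)c_S(k)\big)\big(G(k)c_K(l)-G(l)c_K(k)\big).$$

A pair of nearest neighbors of the origin contributes zero, by symmetry. Each of the 16 pairs of types $(1,0)$ and $(1,1)$ contributes $(128u^7)(-192u^7)+O(u^{15})$. For the types $(1,0)$ and $(2,0)$, the first factor vanishes at order $u^7$, so the contribution is $O(u^{15})$. All other pairs together give $O(u^{16})$. Thus

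$$\mathcal D=-393216\,u^{14}+O(u^{15}),$$

which is negative for large $\beta_*$. $\diamond$

We end with three remarks.

1) The size $L_0$ in Proposition 3 must depend on the model. Given $L$, place independent copies of the field of Proposition 6 on the cosets of $L\mathbf Z^2$. A block of side $L$ meets each coset once, so the block algorithm has the same matrices $W_1,W_2$ as above and is unstable.

2) Averaging successive iterates with a fixed weight does not cure Proposition 6, since a real eigenvalue larger than 1 stays larger than 1. In the regime of our proof this eigenvalue is very close to 1, and we do not claim that it explains the divergent runs reported in [18].

3) We have not decided whether (b) holds with $L=1$ at all temperatures for Bernoulli noise of *known* level, as the simulations of [18] suggest.
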